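\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\oy}{\overline{y}}
\newcommand{\og}{\overline{g}}
\newcommand{\op}{\overline{p}}
\DeclareMathOperator*{\avg}{avg}

\title{Functional Consensus in DiLoCo:\\ Linear Speedup with a Horizon-Independent Number of Rounds}
\author{Claude}
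\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-communication training aims to make $M$ workers that rarely synchronize learn $M$ times faster than one. Convex analyses of DiLoCo charge for the distance between the workers' parameters. Without strong convexity, they guarantee this speedup only if the number of rounds grows polynomially with the length of training. Experiments suggest that disagreement between \emph{predictions} is the better measure. We make this precise for the cross-entropy loss with logits that are affine in the parameters. The cost of disagreement is the KL divergence between the workers' ensemble and their averaged model, and we bound it by the \emph{product} of parameter and functional disagreement. The required number of rounds then depends on neither the training length nor the dimension. For an optimum at distance $B$, $\Theta(B^2M^2)$ rounds are necessary and sufficient with an SGD outer step, while $O((BM)^{2/3})$ suffice with a Nesterov outer step. Both upper bounds hold without blocking communication, even under pairwise gossip. Without local steps, the number of rounds must grow with the training length.
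\end{abstract}

\section{Introduction}
\label{sec:intro}

When workers are connected by slow links, synchronization rounds are the scarce resource. Suppose that each of $M$ workers takes $T=HR$ stochastic gradient steps, divided into $R$ rounds of $H$ steps. A method has \emph{linear speedup} if its error is of order $1/\sqrt{MT}$, as if all the data had been processed in one place. The basic question is how small $R$ can be.

DiLoCo~\cite{diloco} combines long runs of local steps with an outer Nesterov optimizer. Factored Gossip DiLoCo, due to Hewa Koneputugodage et al.~\cite{factored}, splits its synchronization into a non-blocking step (Mix1) and a blocking step (Mix2). Those authors ask whether convergence needs the blocking step, and they bound the L2 distance between workers. They also find experimentally that L2 distance is a poor guide to training performance, and that the Jensen--Shannon (JS) distance between output distributions is a much better one. They attribute the mismatch to the way theory converts parameter distance into loss.

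In this paper, we replace that conversion with one based on predictions. We work with softmax regression, that is, cross-entropy with affine logits, under an arbitrary data distribution and without strong convexity. This gives the following results (\cref{tab:rounds}).
\begin{itemize}
\item \textbf{The cost of disagreement.} The average of the workers' gradients behaves like a gradient of the averaged model, up to one KL divergence. This term is at most a product of parameter disagreement and functional disagreement (\cref{thm:gap}).
\item \textbf{A tight rate for outer SGD.} At long horizons, the speedup of Factored Gossip DiLoCo with a tuned SGD outer step is of order $\min\{M,\,1+\sqrt R/B\}$, where $B$ is the distance to the optimum (\cref{cor:tuned,thm:lower}). This includes ordinary Local SGD.
\item \textbf{A cube-root saving from outer momentum.} With a Nesterov outer step, the speedup is at least of order $\min\{M,\,1+R^{3/2}/B\}$. In both upper bounds Mix2 can be dropped entirely.
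\item \textbf{Local steps are needed too.} Minibatch methods, with any momentum, need a number of rounds that grows polynomially in $T$ (\cref{prop:minibatch}).
\end{itemize}
On this standard problem class, DiLoCo therefore needs polynomially fewer rounds than either local steps or momentum alone.

\begin{table}[t]
\centering\small
\caption{Rounds for linear speedup on softmax regression without strong convexity. Only the polynomial dependence on $M$ and $T$ is shown. The top section lists earlier guarantees that apply to this class.}
\label{tab:rounds}
\begin{tabular}{lll}
\toprule
\textbf{Method} & \textbf{Rounds} & \textbf{Type}\\
\midrule
Local SGD \cite{woodworth20,yuanma} & $T^{1/2}M^{3/2}$ & sufficient\\
Local steps, outer Nesterov \cite{khaled25} & $T^{1/4}M^{1/2}$ & sufficient\\
FedAc \cite{yuanma} & $\max\{T^{1/4}M^{1/4},\,T^{1/6}M^{1/2}\}$ & sufficient\\
Accelerated minibatch SGD (see \cite{woodworth21}) & $T^{1/4}M^{1/4}$ & sufficient\\
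\midrule
No local steps (\cref{prop:minibatch}) & $T^{1/6}M^{1/6}$ & necessary\\
Local steps, outer SGD (\cref{cor:tuned,thm:lower}) & $M^2$ & necessary and sufficient\\
Local steps, outer Nesterov (\cref{cor:tuned}) & $M^{2/3}$ & sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\textbf{Local SGD and Outer Optimizers.}
Analyses of Local SGD follow the averaged iterate and pay for the L2 spread around it~\cite{stich,woodworth20}. For general smooth convex objectives the resulting rate is tight~\cite{glasgow}, and no algorithm improves by more than logarithmic factors on the better of accelerated minibatch SGD and a single accelerated worker~\cite{woodworth21}. Yuan and Ma~\cite{yuanma} obtain better rates from a Lipschitz Hessian, and Khaled et al.~\cite{khaled25} analyze outer Nesterov momentum. These are the closest upper bounds, and both need $R$ to grow with $T$. Under strong convexity, a round count independent of $T$ is known~\cite{spiridonoff}. To our knowledge, ours is the first such guarantee for Local SGD or DiLoCo on general softmax regression. Our lower bound uses the noise-induced bias of SGD iterates, as do~\cite{woodworth20,glasgow}, but it has to produce that bias from actual logistic samples.

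\textbf{Using the Structure of the Logistic Loss.}
Bach~\cite{bach} showed how to exploit the fact that the third derivative of this loss is controlled by the second, and \cref{thm:gap} is in that spirit. Bullins et al.~\cite{bullins} use the same property in a distributed Newton method that needs Hessian-vector products. Crawshaw et al.~\cite{crawshaw} study deterministic local steps on separable data. Variance-reduced methods, which evaluate each sample at several points, can use only logarithmically many rounds~\cite{lee,wang}. Our results concern the DiLoCo family, and we do not claim optimality among all distributed algorithms.

\textbf{Consensus and Overlapped Communication.}
Gossip analyses~\cite{koloskova,kong} measure consensus in parameter space. The bound in~\cite{factored} is of this kind, and it assumes that all workers have the same expected outer gradient despite starting from different points. We do not need that assumption. Convergence results for other overlapped methods appear in~\cite{zhoupu,loscar}. Function-space consensus has been analyzed for gossip distillation, where workers exchange predictions~\cite{fang}. That a weight average approximates an ensemble is familiar from~\cite{swa,soups}. Here the difference between the two appears as an optimization error.

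\section{Preliminaries}
\label{sec:prelim}

\textbf{Softmax Regression.}
An example is an input $\omega$ with a label $k$ from a finite set, drawn from an arbitrary distribution. The prediction and the objective are
\begin{align}
p_x(j\mid\omega)\propto\exp\big(b_j(\omega)+\ip{a_j(\omega),x}\big),\qquad f(x)=\E\big[-\log p_x(k\mid\omega)\big].
\end{align}
The offsets $b_j$ are the logits at initialization. This covers logistic regression, training of an output layer, and linearized networks. We write $\avg_m$ for $\frac1M\sum_{m=1}^M$, a bar for an average over workers, and $c,C$ for positive absolute constants that may change from line to line.

\begin{description}
\item[Assumption 1] $\norm{a_i(\omega)-a_j(\omega)}\le1$ for all $i,j,\omega$. The objective is finite and has a minimizer $x_*$ with $\norm{x_*}\le B$. All workers start at $0$.
\item[Assumption 2] Minibatches are i.i.d.\ across workers and steps, and the minibatch gradient satisfies $\E\norm{g(x)-\nabla f(x)}^4\le\sigma^4$ for all $x$.
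\end{description}
The bound on the features only fixes the scale of $x$. Under Assumption 1, $f$ is convex and $\frac14$-smooth. Every sample gradient has norm at most $1$, so $\sigma=2$ is always valid. We write $f_*=f(x_*)$.

\textbf{Gossip-based Mixing.}
A mixing step replaces the value $v_m$ on worker $m$ by $\sum_nW_{mn}v_n$. For a random collection $V=(v_1,\dots,v_M)$, define the seminorm
\begin{align}
\N(V)=\Big(\E\avg_{m,n}\norm{v_m-v_n}^4\Big)^{1/4}.
\end{align}
\begin{description}
\item[Assumption 3] The matrices of Mix1 and Mix2 are nonnegative and doubly stochastic. They are independent across rounds and independent of the data.
\end{description}
By Jensen's inequality, no such matrix increases $\N$. Let $\kappa\in[0,1]$ be such that $\N(\mathrm{Mix1}_r(V))\le\kappa\,\N(V)$ for every $r$ and every deterministic $V$. Global averaging has $\kappa=0$. Pairwise gossip over a uniformly random perfect matching has $\kappa\le2^{-1/4}$ for every even $M$ (\cref{rem:pair}).

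\section{Functional Consensus}
\label{sec:method}

We give the algorithm in \cref{sec:formulation}, identify the cost of disagreement in \cref{sec:gap}, and bound that cost along the trajectory in \cref{sec:control}.

\subsection{The Factored Gossip Formulation}
\label{sec:formulation}

Starting from $z_{m,0}=u_{m,0}=0$, worker $m$ performs the following in round $r=0,\dots,R-1$:
\begin{align}
y_{m,r,0}&=(1-\tau_r)u_{m,r}+\tau_rz_{m,r}\label{eq:start}\\
y_{m,r,h+1}&=y_{m,r,h}-\eta\,g(y_{m,r,h}),\qquad h=0,\dots,H-1\\
\widehat\Delta_{m,r}&=\mathrm{Mix2}_r(y_{m,r,H}-y_{m,r,0})\\
z_{m,r+1}&=\mathrm{Mix1}_r(z_{m,r})+(\gamma/\tau_r)\widehat\Delta_{m,r}\label{eq:z}\\
u_{m,r+1}&=\mathrm{Mix1}_r\big((1-2\gamma)u_{m,r}+2\gamma y_{m,r,0}\big)+2\gamma\widehat\Delta_{m,r}.\label{eq:u}
\end{align}
The inputs of Mix1 are known when the round begins, so only Mix2 blocks. We consider two outer optimizers.
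\begin{itemize}
\item \textbf{Outer SGD}: $\tau_r=1$ and $\gamma\in(0,1]$. The sequence $u$ is unused. This is the algorithm of~\cite{factored} with inner SGD and outer learning rate $\gamma$. With global Mix2 and $\gamma=1$ it is Local SGD.
\item \textbf{Outer Nesterov}: $\tau_r=1/(1+\gamma r)$ and $\gamma\in(0,\frac12]$. Mix1 now carries the optimizer state as well as the parameters. With global Mix2 and $\gamma=\frac12$, this is the accelerated method of~\cite[Theorem 3]{khaled25}, up to an index shift in the step size of $z$.
\end{itemize}
We call $\gamma$ \emph{admissible} if Mix2 is global averaging or if $\gamma\le(1-\kappa)/11$. In particular, $\gamma=1/70$ is admissible whenever Mix1 is global or pairwise, whatever Mix2 is. This covers the four main configurations of~\cite{factored}: DiLoCo, LocalM1M2, GlobalM1LocalM2 and GlobalM1. It also covers a Mix2 whose exchanges sometimes fail.

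\subsection{The Cost of Disagreement}
\label{sec:gap}

Given worker parameters $y_1,\dots,y_M$, we can average their predictions to get the \emph{ensemble} $\op=\avg_mp_{y_m}$, or average their parameters to get $p_{\oy}$. Define
\begin{align}
\Gamma=\E_\omega\KL(\op\,\|\,p_{\oy}),\qquad K_m=\E_\omega\KL(p_{y_m}\|\,p_{\oy}).
\end{align}
We call $\Gamma$ the \emph{ensemble gap} and $K_m$ the \emph{functional disagreement} of worker $m$.

\begin{theorem}\label{thm:gap}
Suppose Assumption 1 holds, and let $\og=\avg_m\nabla f(y_m)$. For every $x$,
\begin{align}
f(x)=f(\oy)+\ip{\og,x-\oy}+\E_\omega\KL(\op\,\|\,p_x)-\Gamma.\label{eq:identity}
\end{align}
Moreover,
\begin{align}
\Gamma\le\min\Big\{\avg_mK_m,\ \ 3\avg_m\norm{y_m-\oy}^2K_m\Big\}.\label{eq:product}
\end{align}
\end{theorem}

By \cref{eq:identity}, the direction $\og$ that moves the averaged model is a $\Gamma$-subgradient at that model. \Cref{eq:product} holds however far apart the workers are, and it does not depend on the number of classes. It can also be stated with $\JS_m$, the expected JS divergence between $p_{y_m}$ and $p_{\oy}$, because
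\begin{align}
K_m\le4\big(2+\norm{y_m-\oy}\big)\JS_m.\label{eq:js}
\end{align}
The cost is thus controlled by a product of the two kinds of disagreement monitored in~\cite{factored}. The proofs are in \cref{app:gap}.

\subsection{Consensus Control in Function Space}
\label{sec:control}

The squared distance between workers can grow to order $\eta^2\sigma^2H$ within a round. Functional disagreement behaves differently. A gradient step shrinks the squared distance between two workers by at least $\eta$ times the symmetrized KL divergence of their predictions, while noise adds only $O(\eta^2\sigma^2)$. Since the squared distance stays nonnegative, the time average of that divergence is $O(\eta\sigma^2)$, however long the round is. The same argument applied to fourth powers controls the product in \cref{eq:product}.

\begin{lemma}\label{lem:consensus}
Suppose Assumptions 1--3 hold, $\eta\le2$ and $\gamma$ is admissible. Let $\Gamma_{r,h}$ be the ensemble gap of $(y_{m,r,h})_m$. For both outer optimizers and every $r$,
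\begin{align}
\frac1H\sum_{h=0}^{H-1}\E\,\Gamma_{r,h}\le C\eta\sigma^2\min\{1,\ \eta^2\sigma^2H\}.
\end{align}
\end{lemma}

The proof is in \cref{app:consensus}. An L2 analysis pays order $\eta^2\sigma^2H$ here. The additional factor $\eta\sigma^2$ tends to zero as training gets longer, and this is what removes $T$ from the round count.

\section{Results}
\label{sec:results}

Let $w_r=\frac1H\sum_{h=1}^H\oy_{r,h}$ be the average iterate of round $r$. The output is $\hat x=\frac1R\sum_rw_r$ for outer SGD and $\hat x=w_{R-1}$ for outer Nesterov. Either can be formed with one global average at the end of training.

\begin{theorem}\label{thm:upper}
Suppose Assumptions 1--3 hold, $\eta\le2$ and $\gamma$ is admissible. Put
\[
\Err=\frac{\eta\sigma^2}{M}+C\eta\sigma^2\min\{1,\ \eta^2\sigma^2H\}.
\]
Then
\begin{align}
\text{outer SGD:}\qquad&\E f(\hat x)-f_*\le\frac{B^2}{2\gamma\eta HR}+\Err,\label{eq:sgd}\\
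\text{outer Nesterov:}\qquad&\E f(\hat x)-f_*\le\frac{2B^2}{\gamma^2\eta HR^2}+(1+6\gamma R)\,\Err.\label{eq:nes}
\end{align}
\end{theorem}

After tuning $\eta$, each bound is described by an effective number of workers:
\begin{align}
M_{\rm SGD}=\min\Big\{M,\ \max\Big\{1,\frac{R^{1/2}}B\Big\}\Big\},\qquad
M_{\rm Nes}=\min\Big\{M,\ \max\Big\{1,\frac{R^{3/2}}B\Big\}\Big\}.
\end{align}

\begin{corollary}\label{cor:tuned}
Suppose Assumptions 1--3 hold, $\gamma$ is admissible and $T\ge B^2M$. Take $\eta=B\sqrt{M_{\rm SGD}/T}$ for outer SGD and $\eta=(B/R)\sqrt{M_{\rm Nes}/T}$ for outer Nesterov. Their errors $\E f(\hat x)-f_*$ are at most
\[
\frac{C_\gamma B}{\sqrt{M_{\rm SGD}T}}\qquad\text{and}\qquad\frac{C_\gamma B}{\sqrt{M_{\rm Nes}T}},
\]
respectively, where $C_\gamma$ depends only on $\gamma$. Linear speedup therefore holds for $R\ge(BM)^2$ with outer SGD, and for $R\ge(BM)^{2/3}$ with outer Nesterov.
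\end{corollary}

The proofs are in \cref{app:upper}. Once $R$ reaches these thresholds, any further compute can go into longer rounds. The corollary also answers the question of~\cite{factored} for this class at the level of rates: one overlapped pairwise exchange per round, with no Mix2, has the same guarantee as blocking global averaging up to a constant factor.

\section{Ablations}
\label{sec:ablations}

We now remove each of the other two ingredients in turn and prove that the rate gets worse. The proofs are in \cref{app:lower}.

\textbf{Removing outer momentum.}
The bound for outer SGD cannot be improved, even with blocking global averaging and step sizes tuned to the instance.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. For all $B\ge1$, $M,R\ge1$ and $H\ge(C_0BMR)^8$, there is a two-class problem in dimension at most two that satisfies Assumption 1 and on which outer SGD, with minibatches of size one, has
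\[
\E f(\hat x)-f_*\ge\frac{cB}{\sqrt{M_{\rm SGD}T}}.
\]
This holds for all $\eta\in(0,2]$, all $\gamma\in(0,1]$, all mixing that satisfies Assumption 3, and every fixed convex combination $\hat x$ of $w_0,\dots,w_{R-1}$.
\end{theorem}

For large $M$ and long horizons, linear speedup thus requires order $B^2M^2$ rounds. The difference between the two outer optimizers can be as large as possible. If $B\ge\sqrt M$ and $R=\lceil(BM)^{2/3}\rceil$, then $M_{\rm Nes}=M$ while $M_{\rm SGD}\le2$.

\textbf{Removing local steps.}
A \emph{minibatch method} has all workers query one common point in each round, and keeps its query points and output in the span of the gradients seen so far. This includes minibatch SGD with any learning rates and momentum.

\begin{proposition}\label{prop:minibatch}
For all $B$ and $R$ there is a problem satisfying Assumption 1 on which every minibatch method has error at least $c\min\{1,B^2/R^3\}$, for all $M$ and $H$. Hence, once $MT/B^2$ is large, linear speedup requires $R=\Omega((B^2MT)^{1/6})$.
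\end{proposition}

\section{Conclusion and Future Work}

For softmax regression, worker disagreement enters the convergence analysis through the divergence between the ensemble and the averaged model. Bounding this divergence gives linear speedup in a number of rounds that does not grow with training. It also gives the tight rate of outer SGD and shows that outer momentum reduces the round count to at most its cube root.

Several questions remain. First, we do not know whether $(BM)^{2/3}$ is tight for outer Nesterov. Second, our constants are not optimized, so they cannot rank the mixing configurations against each other. Third, the lower bound for outer SGD covers constant step sizes with $\eta\le2$ and $\gamma\le1$, and it uses confidently misclassified examples, so well-specified problems may be easier. Finally, the proofs rely on affine logits, inner SGD and an increasing momentum schedule. They do not cover deep networks trained with AdamW and constant outer momentum.

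\appendix

\section{Ensemble Gap Result and Proof}
\label{app:gap}

\begin{proof}[Proof of \cref{thm:gap}]
Fix an input. Let $\theta_x$ be its logit vector and $A(\theta)=\log\sum_je^{\theta_j}$. Then
\[
\KL(\op\,\|\,p_x)-\KL(\op\,\|\,p_{\oy})=A(\theta_x)-A(\theta_{\oy})-\ip{\op,\theta_x-\theta_{\oy}}.
\]
The loss for label $k$ is $A(\theta_x)-\theta_{x,k}$, and $\og=\E[\sum_j\op_ja_j-a_k]$. The expectation of the right side is therefore $f(x)-f(\oy)-\ip{\og,x-\oy}$, which proves \cref{eq:identity}.

The first bound in \cref{eq:product} is convexity of KL. For the second, again fix an input, and put $q=p_{\oy}$ and $\ell_m(j)=\log(p_{y_m}(j)/q(j))$. Up to a constant independent of $j$, $\ell_m(j)$ equals $\ip{a_j,y_m-\oy}$. This has two consequences.
\begin{itemize}
\item The values of $\ell_m$ lie in an interval of length $\norm{y_m-\oy}$. The interval contains $0$ because $\E_qe^{\ell_m}=1$. Hence $|\ell_m|\le\norm{y_m-\oy}$.
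\item $\avg_m\ell_m(j)$ does not depend on $j$. Call it $-\beta$.
\end{itemize}
Define
\[
\chi(t)=e^t-1-t,\qquad\Lambda(\rho)=\rho\log\rho-\rho+1,\qquad\Psi(t)=t\log(1+t),
\]
and let $\overline\chi=\avg_m\chi(\ell_m)\ge0$. Then $\op/q=1+\overline\chi-\beta$, and taking expectations under $q$ gives $\beta=\E_q\overline\chi\ge0$.

The function $\Psi$ is convex and increasing on $[0,\infty)$. From $\log\rho\le\rho-1$ we get $\Lambda(1+t)\le\Psi(t)$ for $t\ge0$, and $\Lambda(1-t)\le t^2\le2\Psi(t)$ for $t\in[0,1]$. Using Jensen's inequality twice,
\begin{align}
\KL(\op\,\|\,q)=\E_q\Lambda(1+\overline\chi-\beta)\le\E_q\Psi(\overline\chi)+2\Psi(\beta)\le3\E_q\Psi(\overline\chi)\le3\avg_m\E_q\Psi(\chi(\ell_m)).\label{eq:jensen}
\end{align}

We now show that $\Psi(\chi(t))\le t^2\Lambda(e^t)$ for all real $t$. For $t\ge0$,
\[
\chi(t)=\sum_{i\ge2}\frac{t^i}{i!}\le\sum_{i\ge2}\frac{(i-1)t^i}{i!}=\Lambda(e^t).
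\]
Also $\log(1+\chi(t))\le t^2$, since $\chi(t)\le t^2$ on $[0,1]$ and $1+\chi(t)\le e^t$ for $t\ge1$. Multiplying the two bounds gives the claim. For $t=-s<0$, concavity of the integrand gives $\chi(t)=\int_0^s(1-e^{-w})\,dw\le s(1-e^{-s/2})$. The inequality $\log\sqrt\rho\ge1-1/\sqrt\rho$ gives $\Lambda(\rho)\ge(1-\sqrt\rho)^2$. Hence $\Psi(\chi(t))\le\chi(t)^2\le t^2\Lambda(e^t)$.

It follows that
\[
\E_q\Psi(\chi(\ell_m))\le\norm{y_m-\oy}^2\,\E_q\Lambda(e^{\ell_m})=\norm{y_m-\oy}^2\,\KL(p_{y_m}\|\,q).
\]
Substituting into \cref{eq:jensen} and averaging over inputs completes the proof.
\end{proof}

\begin{remark}[JS divergence]
We have $\Lambda(\rho)\le(\rho-1)^2$ for $\rho\le1$ and $\Lambda(\rho)\le(\rho-1)\log\rho$ for $\rho\ge1$. In both cases $\Lambda(\rho)\le(2+|\log\rho|)(\rho-1)^2/(\rho+1)$. \Cref{eq:js} now follows from $|\ell_m|\le\norm{y_m-\oy}$ and the inequality $\sum_j(p_j-q_j)^2/(p_j+q_j)\le4\,\JS(p,q)$ of~\cite{topsoe}, with JS measured in nats.
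\end{remark}

\section{Consensus Error Result and Proof}
\label{app:consensus}

\begin{proof}[Proof of \cref{lem:consensus}]
At a given step, define
\[
S_{mn}=\ip{\nabla f(y_m)-\nabla f(y_n),\,y_m-y_n},\qquad S_m=\avg_nS_{mn},\qquad V_m=\avg_n\norm{y_m-y_n}^2.
\]
Let $D(x,y)=f(x)-f(y)-\ip{\nabla f(y),x-y}\ge0$. The case $M=1$ of \cref{eq:identity} reads $D(x,y)=\E_\omega\KL(p_y\|p_x)$. Since $D$ is convex in its first argument and $S_{mn}=D(y_n,y_m)+D(y_m,y_n)$, we have $K_m=D(\oy,y_m)\le S_m$. Also $\norm{y_m-\oy}^2\le V_m$. \Cref{thm:gap} therefore gives
\begin{align}
\Gamma\le\min\Big\{\avg_mS_m,\ 3\avg_mV_mS_m\Big\}.\label{eq:gapVS}
\end{align}

\textbf{One local step.} After a step, $y_m-y_n$ becomes $d_{mn}+\xi_{mn}$, where $d_{mn}$ is its conditional mean. Put $\delta=2\eta\sigma$, so that $\E\norm{\xi_{mn}}^4\le\delta^4$ conditionally on the past. Convexity and $\frac14$-smoothness give $\norm{\nabla f(y_m)-\nabla f(y_n)}^2\le S_{mn}/4$, and so
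\begin{align}
\norm{d_{mn}}^2\le\norm{y_m-y_n}^2-\eta S_{mn}.\label{eq:contract}
\end{align}
For a fixed vector $d$ and a centered $\xi$ with $\E\norm\xi^4\le\delta^4$, expanding the fourth power gives
\begin{align}
\E\norm{d+\xi}^4\le\norm d^4+6\delta^2\norm d^2+4\delta^3\norm d+\delta^4\le\norm d^4+8\delta^2\norm d^2+3\delta^4.\label{eq:fourth}
\end{align}
The right side is at most $(\norm d^2+4\delta^2)^2$. Write $Y_{r,h},Z_r,U_r,\widehat\Delta_r$ for the collections over workers. By Minkowski's inequality, $\N(Y_{r,h+1})^2\le\N(Y_{r,h})^2+4\delta^2$. With $\nu=2\delta\sqrt H$, and since Mix2 does not increase $\N$,
\begin{align}
\N(Y_{r,h})^2\le\N(Y_{r,0})^2+\nu^2,\qquad\N(\widehat\Delta_r)\le2\N(Y_{r,0})+\nu.\label{eq:within}
\end{align}

\textbf{The outer step.} We show that $\N(Y_{r,0})\le\nu$ for all $r$. If Mix2 is global, the workers agree at the start of every round and there is nothing to prove. Otherwise $\kappa+11\gamma\le1$. For outer Nesterov let $Q_r=\N(U_r)+\tau_r\N(Z_r)$, so that $\N(Y_{r,0})\le Q_r$. Since $\tau_{r+1}\le\tau_r$, \cref{eq:z,eq:u,eq:within} give
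\begin{align*}
\tau_{r+1}\N(Z_{r+1})&\le\kappa\tau_r\N(Z_r)+\gamma(2Q_r+\nu),\\
\N(U_{r+1})&\le\kappa\N(U_r)+2\gamma Q_r+2\gamma(2Q_r+\nu).
\end{align*}
Thus $Q_{r+1}\le(\kappa+8\gamma)Q_r+3\gamma\nu$. For outer SGD the same inequality holds with $Q_r=\N(Z_r)$, by the first line alone. As $Q_0=0$, induction gives $Q_r\le\nu$.

\textbf{Summing over a round.} By the previous step and Jensen's inequality, at $h=0$ we have $\E\avg_mV_m\le\nu^2$ and $\E\avg_mV_m^2\le\nu^4$. At every $h$ we have $\E\avg_mV_m\le2\nu^2$.

Fix $m$ and form the stacked vectors $d=(d_{mn})_n/\sqrt M$ and $\xi=(\xi_{mn})_n/\sqrt M$. The next value of $V_m$ is $V_m'=\norm{d+\xi}^2$, and $\E\norm\xi^4\le\delta^4$. By \cref{eq:contract}, $\norm d^2\le V_m-\eta S_m$ and hence $\norm d^4\le V_m^2-\eta V_mS_m$. Using \cref{eq:fourth}, conditionally on the past,
\[
\E V_m'\le V_m-\eta S_m+\delta^2,\qquad
\E (V_m')^2\le V_m^2-\eta V_mS_m+8\delta^2V_m+3\delta^4.
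\]
We average over $m$, sum over $h$, and use $\delta^2H=\nu^2/4$:
\[
\eta\sum_{h=0}^{H-1}\E\avg_mS_m\le\tfrac54\nu^2,\qquad\eta\sum_{h=0}^{H-1}\E\avg_mV_mS_m\le6\nu^4.
\]
Since $\nu^2=16\eta^2\sigma^2H$, the lemma follows from \cref{eq:gapVS}.
\end{proof}

\begin{remark}[Pairwise gossip]\label{rem:pair}
Let $\pi$ be a uniformly random perfect matching. Mixing turns $d=v_m-v_n$ into $(d+d')/2$, where $d'=v_{\pi(m)}-v_{\pi(n)}$. The result is zero if $\pi(m)=n$. Otherwise, exchanging the partners of $m$ and $n$ shows that $d'$ has a symmetric distribution. We also have
\[
\tfrac12\big(\norm{d+d'}^4+\norm{d-d'}^4\big)\le4\big(\norm d^4+\norm{d'}^4\big).
\]
Hence $\E\norm{(d+d')/2}^4\le\frac14\E(\norm d^4+\norm{d'}^4)$. The sums of $\norm d^4$ and $\norm{d'}^4$ over all pairs $(m,n)$ are equal, so we may take $\kappa^4=\frac12$.
\end{remark}

\section{Convergence Results and Proofs}
\label{app:upper}

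We show that a round acts like an inexact proximal step and then apply the accelerated proximal point argument~\cite{guler,devolder}. The outer optimizer sees only the last inner iterate. To handle this we use the Moreau envelope as a potential, an idea taken from~\cite{davis}. Define
\[
\varphi(x)=\min_{x'}\Big\{f(x')+\frac{\norm{x'-x}^2}{\eta H}\Big\}.
\]
This function is convex and satisfies $f_*\le\varphi\le f$.

\begin{lemma}\label{lem:round}
Under the conditions of \cref{thm:upper}, fix a round $r$. Let $\oy_h=\oy_{r,h}$, $\Delta=\oy_H-\oy_0$ and $P_r=\frac1H\sum_{h=1}^H\E f(\oy_h)$. For every bounded random point $x$ determined before the round,
\begin{align}
P_r-\E f(x)&\le\frac{\E\norm{\oy_0-x}^2-\E\norm{\oy_0+\Delta-x}^2}{2\eta H}+\Err,\label{eq:I}\\
P_r-\E\varphi(x)&\le\frac{\E\norm{\oy_0-x}^2-\E\norm{\oy_0+\Delta/2-x}^2}{\eta H}+\Err,\label{eq:II}\\
\E\varphi(\oy_H)&\le P_r+2\Err.\label{eq:III}
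\end{align}
\end{lemma}

\begin{proof}
Let $\E_h$ denote expectation given everything before step $h$. The step is $\oy_{h+1}=\oy_h-\eta(\og+\xi)$, with $\E_h\xi=0$ and $\E_h\norm\xi^2\le\sigma^2/M$. By \cref{eq:identity},
\begin{align}
f(x)\ge f(\oy_h)+\ip{\og,x-\oy_h}-\Gamma_{r,h}\qquad\text{for all }x.\label{eq:subgrad}
\end{align}
Taking $x=\oy_h+4(\og-\nabla f(\oy_h))$ and using smoothness gives $\norm{\og-\nabla f(\oy_h)}^2\le\Gamma_{r,h}/2$. Therefore $\ip{\nabla f(\oy_h),\og}\ge\frac34\norm\og^2-\Gamma_{r,h}/2$. Smoothness and $\eta\le2$ then give
\[
\E_hf(\oy_{h+1})\le f(\oy_h)-\frac\eta2\norm\og^2+\Gamma_{r,h}+\frac{\eta\sigma^2}{4M}.
\]
Expanding the square $\norm{\oy_{h+1}-x}^2$ and using \cref{eq:subgrad} gives
\[
f(\oy_h)-f(x)\le\frac{\norm{\oy_h-x}^2-\E_h\norm{\oy_{h+1}-x}^2}{2\eta}+\frac\eta2\norm\og^2+\Gamma_{r,h}+\frac{\eta\sigma^2}{2M}.
\]
Put $e_h=\eta\sigma^2/M+2\Gamma_{r,h}$. Adding the two inequalities, for every $x$ known at step $h$,
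\begin{align}
\E_hf(\oy_{h+1})-f(x)\le\frac{\norm{\oy_h-x}^2-\E_h\norm{\oy_{h+1}-x}^2}{2\eta}+e_h.\label{eq:step}
\end{align}
By \cref{lem:consensus}, $\frac1H\sum_h\E e_h\le\Err$. Summing \cref{eq:step} proves \cref{eq:I}.

For \cref{eq:II}, apply \cref{eq:I} at the point $x'$ that attains $\varphi(x)$. Since $-\ip{\Delta,x-x'}\le\norm{x-x'}^2+\norm\Delta^2/4$,
\[
\tfrac12\big(\norm{\oy_0-x'}^2-\norm{\oy_0+\Delta-x'}^2\big)\le\norm{\oy_0-x}^2-\norm{\oy_0+\Delta/2-x}^2+\norm{x-x'}^2.
\]
After division by $\eta H$, the last term combines with $f(x')$ to give $\varphi(x)$.

For \cref{eq:III}, let $x'$ attain $\varphi(\oy_h)$. By \cref{eq:step},
\[
\E_h\varphi(\oy_{h+1})\le f(x')+\frac{\E_h\norm{\oy_{h+1}-x'}^2}{\eta H}\le\varphi(\oy_h)+\frac2H\big(f(x')-\E_hf(\oy_{h+1})+e_h\big).
\]
Now $f(x')\le\varphi(\oy_h)$ and $f\ge\varphi$, so rearranging gives $\E_h\varphi(\oy_{h+1})\le\varphi(\oy_h)+2e_h/H$. Hence $\E\varphi(\oy_H)\le\E f(\oy_h)+2\Err$ for each $h$. Averaging over $h$ finishes the proof.
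\end{proof}

\begin{proof}[Proof of \cref{thm:upper}]
Mixing preserves averages, so $\overline z_r$ and $\overline u_r$ follow \cref{eq:start,eq:z,eq:u} with the mixing removed. Let $D_r=\E\norm{\overline z_r-x_*}^2$. By convexity, $\E f(w_r)\le P_r$.

\textbf{Outer SGD.} Here $\oy_0=\overline z_r$ and $\overline z_{r+1}=(1-\gamma)\oy_0+\gamma(\oy_0+\Delta)$. \Cref{eq:I} at $x_*$ and convexity of the squared norm give
\[
P_r-f_*\le\frac{D_r-D_{r+1}}{2\gamma\eta H}+\Err.
\]
Averaging over $r$ proves \cref{eq:sgd}.

\textbf{Outer Nesterov.} Let $F_r=\E\varphi(\overline u_r)-f_*\ge0$. We apply \cref{eq:II} at $x=(1-\tau_r)\overline u_r+\tau_rx_*$, for which $\oy_0-x=\tau_r(\overline z_r-x_*)$:
\begin{align}
P_r-f_*\le(1-\tau_r)F_r+\frac{\tau_r^2}{\eta H}\Big(D_r-\E\norm{\overline z_r+\Delta/(2\tau_r)-x_*}^2\Big)+\Err.\label{eq:Pr}
\end{align}
Both outer updates are convex combinations:
\[
\overline u_{r+1}=(1-2\gamma)\overline u_r+2\gamma\,\oy_H,\qquad
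\overline z_{r+1}=(1-2\gamma)\overline z_r+2\gamma\big(\overline z_r+\Delta/(2\tau_r)\big).
\]
Convexity together with \cref{eq:III,eq:Pr} therefore gives
\[
F_{r+1}\le(1-2\gamma\tau_r)F_r+\frac{\tau_r^2}{\eta H}(D_r-D_{r+1})+6\gamma\Err.
\]
Put $\lambda_r=1+\gamma r$, so that $\lambda_r^2(1-2\gamma\tau_r)\le\lambda_{r-1}^2$. The potential $\Phi_r=\lambda_{r-1}^2F_r+D_r/(\eta H)$ then satisfies $\Phi_{r+1}\le\Phi_r+6\gamma\lambda_r^2\Err$. The definition of $\varphi$ gives $F_0\le B^2/(\eta H)$, so
\[
\Phi_r\le\frac{2B^2}{\eta H}+6\gamma r\lambda_r^2\,\Err.
\]
Finally $1-\tau_r\le1-2\gamma\tau_r$, so \cref{eq:Pr} implies $P_r-f_*\le\Phi_r/\lambda_r^2+\Err$. Taking $r=R-1$ and using $\lambda_{R-1}\ge\gamma R$ proves \cref{eq:nes}.
\end{proof}

\begin{proof}[Proof of \cref{cor:tuned}]
Take $\sigma=2$. Let $(M',\rho)=(M_{\rm SGD},1)$ for outer SGD and $(M',\rho)=(M_{\rm Nes},R)$ for outer Nesterov. Then $\rho\eta=B\sqrt{M'/T}\le1$. Up to a factor depending on $\gamma$, \cref{thm:upper} bounds the error by
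\[
\frac{B^2}{\rho\eta T}+\rho\eta\Big(\frac1M+\min\{1,\eta^2H\}\Big).
\]
It suffices to check that $\min\{1,\eta^2H\}\le1/M'$. This is clear if $M'=1$. Otherwise $M'\le\rho\sqrt R/B$, so $\eta^2H=B^2M'/(\rho^2R)\le1/M'$.
\end{proof}

\section{Lower Bound Results and Proofs}
\label{app:lower}

Write $\sg(\theta)=1/(1+e^{-\theta})$. A two-class example is given by its logit difference $\theta$ and a label $k\in\{0,1\}$. The derivative of its loss in $\theta$ is $\sg(\theta)-k$.

Let $v=\min\{1,B/\sqrt R\}$, so that $M_{\rm SGD}=\min\{M,1/v\}$. To prove \cref{thm:lower}, we give one instance with error at least $cB/\sqrt{MT}$ and one with error at least $cB\sqrt{v/T}$, and use whichever bound is larger.

\subsection{The Statistical Term}

This is a standard two-point argument. Let $x\in\mathbb R$ and $\delta=1/(4\sqrt{MT})$. Draw $(\theta,k)=(x+b,0)$ with probability $(1-\delta)/2$, and $(x-b,1)$ otherwise. Then
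\[
f'(x)=-\frac{\sg(b-x)}2\big(2\delta-(1-\delta)J(x)\big),\qquad
J(x)=\frac{\sg(b+x)}{\sg(b-x)}-1=\frac{2e^{-b}\sinh x}{1+e^{-b-x}}.
\]
As $b$ goes from $0$ to $\infty$, $J(B)$ goes from $e^B-1>1$ to $0$. Choose $b>0$ with $J(B)=2\delta/(1-\delta)<1$, so that $x_*=B$. On $[0,B/2]$ we have $J(x)\le J(B)/2$ and $\sg(b-x)\ge\frac14$, so $f'\le-\delta/8$. Every $x\le0$ therefore has error at least $\delta B/16$.

The reflection $x\mapsto-x$ exchanges the two losses. If the two examples were equally likely, $\hat x$ would thus have a symmetric distribution. The KL divergence between the actual law of the $MT$ samples and that uniform law is at most $MT\delta^2=1/16$. Pinsker's inequality gives $\Pr(\hat x\le0)\ge\frac14$, so the expected error is at least $B/(256\sqrt{MT})$.

\subsection{The Disagreement Term}

\textbf{The instance.} Set
\[
\eta_0=\frac B{\sqrt{vT}},\qquad\varepsilon=\eta_0v=B\sqrt{v/T},\qquad p=\frac{\eta_0}v.
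\]
Since $R^{-1/2}\le v\le1$ and $T\ge(C_0BMR)^8$, we have $\varepsilon\le p$, $p\ge T^{-1/2}$ and $M^2p\le T^{-1/4}$. We take $C_0$ large, so $p$ is small. Define $b_1>0$ by $\sg(-b_1)=p$. For $x=(x_1,x_2)$, the examples are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Probability} & \textbf{Logit difference} & \textbf{Label}\\
\midrule
$\varepsilon/2$ & $x_2/B-1$ & uniform\\
$\pi_0$ & $x_1/2+b_0$ & $0$\\
$\pi_1$ & $x_1/2-b_1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Here $b_0$ is a large number chosen below, and $\pi_0,\pi_1\in[\frac13,\frac23]$ solve $\pi_0+\pi_1=1-\varepsilon/2$ and $\pi_0\sg(b_0)=\pi_1(1-p)$. The objective is a sum of convex functions of $x_1$ and of $x_2$, and its minimizer is $(0,B)$. We show that the error is at least $c\varepsilon$.

\textbf{Small steps.} Suppose $\eta\le\eta_0$. The second coordinate of a stochastic gradient has expected magnitude at most $\varepsilon/(2B)$. Every averaged iterate is a sum of at most $T$ averaged negative gradients with weights in $[0,\eta]$. Hence $|\E\hat x_2|\le\eta_0T\varepsilon/(2B)=B/2$. The excess loss in this coordinate is $\frac\varepsilon2\log\cosh\big(\frac12(x_2/B-1)\big)$. By Jensen's inequality the error is at least $\frac\varepsilon2\log\cosh\frac14$.

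\textbf{Large steps.} For the rest of the proof, suppose $\eta_0<\eta\le2$. We use the coordinate $t=x_1/2$. A local step is $t'=t-\lambda g$, where $\lambda=\eta/4\le\frac12$, $|g|\le1$, and $g$ has mean
\[
G(t)=\pi_1\big[\sg(t-b_1)-p\big]+\pi_0\big[\sg(t+b_0)-\sg(b_0)\big].
\]
This is the derivative of the loss in $t$. Mixing takes convex combinations and $\gamma\le1$, so all iterates satisfy $|t|\le T$.

Let $\psi(t)$ equal $t^2$ for $|t|\le2$, equal $8-(4-|t|)^2$ for $2\le|t|\le4$, and equal $8$ otherwise. Its derivative is $2$-Lipschitz, and $\psi(t)\le8\min\{t^2,1\}$. Put $\mu=G'(0)$. For $b_0$ large enough, the following hold on $[-T,T]$, with an absolute constant $c_1\in(0,1]$:
\begin{enumerate}
\item[(a)] $p/4\le\mu\le p$, and $cp\le G'\le Cp$ on $[-4,4]$;
\item[(b)] $G(t)\ge\mu t+c_1p\,\psi(t)$ for $t\le b_1$;
\item[(c)] $G(t)\ge\frac18$ for $t\ge b_1$, and $G(t)\ge-p$ for all $t$;
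\item[(d)] $\E g^2\ge\frac14$.
\end{enumerate}
Indeed, as $b_0\to\infty$, the second bracket in $G$ and its first two derivatives tend to zero uniformly on $[-T,T]$. Then (a) and (c) are read off from the first bracket, and (d) follows from $\E g^2\ge\pi_0\sg(t+b_0)^2$. For (b), the first bracket is convex on $(-\infty,b_1]$ and has second derivative at least $cp$ on $[-1,1]$. It therefore exceeds its tangent at $0$ by at least $cp\min\{t^2,1\}$ on that half-line.

\textbf{Noise keeps each worker away from the minimizer.} If $|t|\le1$, then $\E\psi(t')=t^2-2\lambda tG(t)+\lambda^2\E g^2$. If $|t|>1$, then $\psi(t)\ge1$ and $\E\psi(t')\ge\psi(t)-C\lambda p-\lambda^2$, because $\psi'$ vanishes outside $[-4,4]$. By (a) and (d), in both cases
\[
\E\psi(t')\ge(1-\rho)\psi(t)+\lambda^2/4,\qquad\rho=C\lambda p+2\lambda^2\le1.
\]
We iterate this from the start of a round, wherever the mixing has placed the worker. For $h\ge H/2$,
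\begin{align}
\E\psi(t_{m,r,h})\ge\frac{\lambda^2}8\min\{h,1/\rho\}\ge c\min\{\lambda^2H,\ \lambda/p,\ 1\}\ge cv.\label{eq:spread}
\end{align}
The last step uses $\eta_0^2H=B^2/(vR)\ge v$ and $\eta_0/p=v$.

\textbf{Property (b) holds on average.} Let $\overline t,\overline G,\overline\psi$ denote the averages of $t_m,G(t_m),\psi(t_m)$, and let $\beta=1/(16M)$. If some worker has $t_m>b_1$, then (c) gives $\overline G\ge\frac1{8M}-p\ge\beta$. If no worker does, (b) applies to all of them. When $\overline t\le\beta/(2p)$ we have $\mu\overline t+c_1p\overline\psi\le\beta/2+8p\le\beta$. In either case, then,
\begin{align}
\overline G\ge\mu\overline t+c_1p\,\overline\psi\qquad\text{whenever }\overline t\le\beta/(2p).\label{eq:avgG}
\end{align}
For larger $\overline t$, the inequality fails by at most $2T$.

We now show that such values are very unlikely. If $\overline t>b_1$, then $\overline G\ge\beta$, so a local step multiplies $e^{\beta\overline t}$ in expectation by at most $1-\beta^2\lambda+\beta^2\lambda^2\le1$. If $\overline t\le b_1$, the next value of $e^{\beta\overline t}$ is at most $e^{b_1+1}\le3/p\le3T$. The outer step replaces $\overline t$ by a convex combination of two earlier values. Hence $\E e^{\beta\overline t}\le4T^2$ at all times. By Markov's inequality and $M^2p\le T^{-1/4}$,
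\[
2T\Pr\big(\overline t>\beta/(2p)\big)\le8T^3\exp\big(-T^{1/4}/512\big)\le T^{-2}
\]
once $C_0$ is large.

\textbf{The averaged model is biased.} Let $\alpha_{r,h}=\E\overline t_{r,h}$. By \cref{eq:avgG} and the last estimate,
\[
\alpha_{r,h+1}\le(1-\lambda\mu)\alpha_{r,h}-c_1\lambda p\,\E\overline\psi_{r,h}+T^{-2}.
\]
Since $\alpha_{0,0}=0$ and the outer step is a convex combination, $\alpha_{r,h}\le1/T$ at all times. Also $\lambda\mu H\ge\eta_0^2H/(16v)\ge1/16$. Using \cref{eq:spread} from step $\lceil H/2\rceil$ onward, we get for $h\ge3H/4$
\[
\alpha_{r,h}\le\frac2T-cv\big(1-(1-\lambda\mu)^{H/8}\big)\le\frac2T-c'v,
\]
with an absolute constant $c'>0$. These steps make up at least a quarter of each round, and $1/T$ is negligible compared with $v$. The $t$-coordinate of every $w_r$, and hence of $\hat x$, therefore has mean at most $-cv$. By Jensen's inequality and (a), the error is at least $cpv^2=c\varepsilon$. This completes the proof of \cref{thm:lower}.\qed

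\subsection{Minibatch Methods}

\begin{proof}[Proof of \cref{prop:minibatch}]
We embed Nesterov's chain construction~\cite{nesterov} in a softmax. Let $n=2R$, $x\in\mathbb R^n$, $x_{n+1}=0$ and $d_i=(x_i-x_{i+1})/4$. Put $t=\min\{1,B/(4n^{3/2})\}$ and $\zeta=(\tanh t)/n$. There is a single example. It has $2n$ incorrect classes with logits $\pm d_i$, and the correct class has logit $\zeta\sum_id_i=\zeta x_1/4$. All features have norm at most $\frac12$, the gradients are noiseless, and
\[
f=\log(1+e^F),\qquad F(x)=\log\sum_{i=1}^n2\cosh d_i-\zeta\sum_{i=1}^nd_i.
\]
The minimizer has $d_i=t$ for all $i$. Thus $\norm{x_*}\le4tn^{3/2}\le B$ and $F(x_*)\ge\log4-1>0$.

If $x$ is supported on its first $j$ coordinates, then $\nabla f(x)$ is supported on its first $j+1$. The output $\hat x$ of a minibatch method therefore has $d_i=0$ for all $i>R$.

Let $\Pi_x$ be the softmax distribution on the $2n$ incorrect classes, viewed as pairs of an index and a sign. Then $F(\hat x)-F(x_*)=\KL(\Pi_{x_*}\|\,\Pi_{\hat x})$. Under $\Pi_{x_*}$ the index is uniform and, given the index, the sign has mean $\tanh t$. Under $\Pi_{\hat x}$ the sign is unbiased given any index $i>R$. The chain rule and Pinsker's inequality give $F(\hat x)-F(x_*)\ge\frac14\tanh^2t$. The map $F\mapsto\log(1+e^F)$ has slope at least $\frac12$ on $[0,\infty)$, so
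\[
f(\hat x)-f_*\ge\tfrac18\tanh^2t\ge c\min\{1,B^2/R^3\}.\qedhere
\]
\end{proof}

\end{document}
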